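# Removing the cutoff in mean-field networks of Hodgkin–Huxley and FitzHugh–Nagumo neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neuron networks studied by Bossy, Faugeras and Talay, the channel noise is multiplied by an arbitrary cutoff $\chi$ which keeps the proportions of open gates in $[0,1]$. We ask how the models depend on $\chi$, and what remains when it is removed. We treat the model with nonnegative conductances and one-sided Lipschitz membrane drift. All opening and closing rates are assumed Lipschitz, bounded and bounded away from zero, and the cutoffs uniformly bounded.

We prove that, at fixed times, chaos propagates with mean square error $O(1/\min_\alpha N_\alpha)$, uniformly in the cutoff. We give a necessary and sufficient condition on a sequence of cutoffs for all these models to converge in law. If the cutoff acts only in a boundary layer of width $\varepsilon\to0$, the limit is a sticky diffusion and not a reflected one. It is unique in law, and its equation has no strong solution. The time marginals of the mean-field model converge to it at the Wasserstein rate $\varepsilon\log(1/\varepsilon)$, which is optimal up to the logarithm.

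## 1 Introduction

Baladron et al. [3] and Bossy, Faugeras and Talay [5] describe a proportion of open gates by the Langevin equation
$$dx_t=\big(\rho(V_t)(1-x_t)-\zeta(V_t)x_t\big)dt+\sqrt{\rho(V_t)(1-x_t)+\zeta(V_t)x_t}\;\chi(x_t)\,dW_t ,$$
where the membrane potential $V$ is in turn driven by the gates. Everything in this equation comes from the channel kinetics except the function $\chi$, which is inserted to keep $x_t$ in $[0,1]$. Well-posedness and propagation of chaos are proved in [5], and further developed by Bossy, Fontbona and Olivero [6], for a fixed Lipschitz $\chi$. The constants in their coupling estimates blow up as $\chi$ approaches $1$ on $(0,1)$.

One might expect this limit to be the reflected equation, which is the other usual way of enforcing the constraint [8]. It is not: no uniformly bounded sequence of cutoffs leads to reflection. Under Hypothesis 2.1 below, we establish three results.

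- The mean-field error on Lipschitz observables at fixed times is bounded independently of the shape of $\chi$ (Theorem 4.1).
- The models converge along a sequence $(\chi_n)$, for all choices of the other data, exactly when the functions $(\xi,\eta)\mapsto\exp(-\int_\xi^\eta\chi_n^{-2})$ converge in $L^1$ (Theorem 4.2).
- When the cutoff is removed, the gates become sticky at $0$ and $1$. The convergence holds in law but not in probability, and for the mean-field model we find its rate up to a logarithm (Theorem 4.3).

Several related facts are known. Continuity of scalar diffusions in their speed measure goes back to Stone [17]. Sticky Brownian motion has no strong solution [4, 11]. Eberle and Zimmer [10] obtain sticky processes by switching the noise off in a thin layer, and Durmus et al. [9] study sticky McKean–Vlasov equations on the half-line with constant noise intensity. Graham and Métivier [12] treat interacting particles in a domain with sticky boundary. The recent paper [18] proves uniqueness in law for sticky systems in an orthant, by comparison with the backward equation of a regularized system. We follow this general strategy too. In [18] the drift is a symmetric linear migration, and each diffusion coefficient is a concave function of its own coordinate.

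In our setting $\chi$ is arbitrary, and the noise intensity of each gate depends on a potential which is driven by the gates and may carry no noise itself. Our main tool is a gradient estimate for such systems which involves neither the regularity of $\chi$ nor a lower bound on it (Proposition 3.4). Its proof combines the non-colliding copies of Karlin and McGregor [14], an intertwining identity of the kind used for interlacing diffusions [2], and two-point barriers in the spirit of [1].

## 2 The models

### 2.1 The $N$-neuron model

Let $\mathcal P$ be a finite set of populations, of sizes $N_\alpha$, and set $N_*=\min_\alpha N_\alpha$. Neuron $i$ belongs to population $p(i)$ and has state $R^i=(V^i,q^i,y^i)$. Here $q=(n,m,h)$ in the Hodgkin–Huxley case and $q=w$ in the FitzHugh–Nagumo case. We call *gates* those of the variables $n,m,h,y$ which are present. For $p(i)=\alpha$ and each gate $x$, the sign-preserving model of [5] is
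$$\begin{aligned}
dV^i_t&=F_\alpha(t,V^i_t,q^i_t)\,dt-\sum_{\gamma\in\mathcal P}(V^i_t-\overline V^{\alpha\gamma})\,J^{i\gamma}_t\,\bar y^\gamma_t\,dt+\sigma_\alpha\,dW^{i,V}_t,\\
dx^i_t&=\big(\rho^\alpha_x(V^i_t)(1-x^i_t)-\zeta^\alpha_x(V^i_t)x^i_t\big)dt+\sqrt{\rho^\alpha_x(V^i_t)(1-x^i_t)+\zeta^\alpha_x(V^i_t)x^i_t}\;\chi(x^i_t)\,dW^{i,x}_t,\\
dJ^{i\gamma}_t&=\theta_{\alpha\gamma}(\bar J^{\alpha\gamma}-J^{i\gamma}_t)\,dt+\sigma^J_{\alpha\gamma}\sqrt{J^{i\gamma}_t}\,dB^{i\gamma}_t .
\end{aligned}\tag{2.1}$$
In the FitzHugh–Nagumo case one adds $dw^i_t=c_\alpha(V^i_t+a_\alpha-b_\alpha w^i_t)dt$. The Brownian motions are independent. The *input* $\bar y=(\bar y^\gamma)$ is the empirical mean $\bar y^{N,\gamma}_t=N_\gamma^{-1}\sum_{p(j)=\gamma}y^j_t$.

### 2.2 The mean-field limit model

This model has one neuron $R^\alpha$ per population. It solves (2.1) with input $\bar y^\gamma_t=\mathbb E y^\gamma_t$. We write $\mu^{\alpha,\chi}_t$ for the law of $R^\alpha_t$, and $\mathbb W_1$ for the Wasserstein distance of order one.

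### 2.3 Hypotheses

Fix $T>0$ and $0<\nu\le1\le\Lambda$.

**Hypothesis 2.1.**

(i) *Rates.* All the functions $\rho^\alpha_x,\zeta^\alpha_x$ are Lipschitz, with values in $[\nu,\Lambda]$.

(ii) *Membrane.* The functions $F_\alpha$ are continuous and, for some $L$,
$$(F_\alpha(t,v,q)-F_\alpha(t,v',q))(v-v')\le L(v-v')^2,\qquad |F_\alpha(t,v,q)-F_\alpha(t,v,q')|\le L|q-q'|.$$
The constants $\theta_{\alpha\gamma},\bar J^{\alpha\gamma}$ are nonnegative. The constants $\sigma_\alpha$ may vanish.

(iii) *Initial conditions.* The vectors $(R^i_0,(J^{i\gamma}_0)_\gamma)$ are independent of each other and of the Brownian motions. Their laws depend only on $p(i)$ and have finite fourth moments. The gates start in $[0,1]$, and $J^{i\gamma}_0\ge0$.

A *cutoff* is a Lipschitz function $\chi:[0,1]\to[0,\Lambda]$ with $\chi(0)=\chi(1)=0$. It may have other zeros. The *sticky models* are obtained by replacing $\chi$ with $\mathbf 1_{(0,1)}$. For cutoffs $\chi,\chi'$ we set
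$$M_\chi(\xi,\eta)=\int_\xi^\eta\frac{dx}{\chi(x)^2}\in(0,\infty],\qquad \mathsf d(\chi,\chi')=\iint_{0<\xi<\eta<1}\big|e^{-M_\chi}-e^{-M_{\chi'}}\big|\,d\xi\,d\eta .$$
The functions $e^{-M_\chi}$ are bounded and monotone in each variable. Hence every sequence of cutoffs has a $\mathsf d$-Cauchy subsequence.

**Remark 2.2.** The lower bound in (i) is the coercivity condition of [5], imposed here on the synaptic rate as well. The sigmoid used for that rate must therefore be frozen below some potential. If all $\sigma_\alpha$ vanish and the $R^i_0$ are bounded, the potentials stay bounded by (4.1) below, and positive locally Lipschitz rates suffice. We do not treat the other model of [5], in which the conductances are white noises.

## 3 SDEs in rectangular cylinders: estimates free of the cutoff

Given rates $\rho,\zeta$, write
$$b(x)=\rho(1-x)-\zeta x,\qquad g(x)=\rho(1-x)+\zeta x .$$
We consider $Z=(X,U)$ in $E=[0,1]^k\times\mathbb R^d$, starting from a deterministic point and solving
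$$dX^i_t=b_i\,dt+\sqrt{g_i}\,\chi(X^i_t)\,dW^i_t\quad(1\le i\le k),\qquad dU_t=\beta(t,X_t,U_t)\,dt .\tag{3.1}$$
Here $b_i,g_i$ are evaluated at $X^i_t$, with rates $\rho_i(t,U_t),\zeta_i(t,U_t)$. The generator is
$$\mathcal L^\chi=\sum_i\Big(\tfrac12g_i\,\chi(x_i)^2\partial_i^2+b_i\partial_i\Big)+\beta\cdot\nabla_u .$$

**Hypothesis 3.1.** The functions $\rho_i,\zeta_i,\beta$ are bounded and uniformly continuous. The rates take values in $[\nu,\Lambda]$ and are $L$-Lipschitz in $u$. The function $\beta$ is $L$-Lipschitz in $x$, and $(\beta(t,x,u)-\beta(t,x,u'))\cdot(u-u')\le L|u-u'|^2$.

This hypothesis is in force throughout the section. For each cutoff, (3.1) has a unique strong solution. It stays in $E$ because the noise vanishes and the drift points inwards at the endpoints [5, Section 3].

In this section $C$ depends only on $k,d,\nu,\Lambda,L,T$, and all estimates hold with the same $C$ on shorter time intervals. In particular, $C$ depends neither on $\chi$ nor on $\sup|\beta|$. We use the singular Gronwall lemma [13, Lemma 7.1.1]: for nonnegative integrable functions on $[0,T]$,
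$$u(s)\le a(s)+C\int_0^s\frac{u(r)\,dr}{\sqrt{s-r}}\quad\text{implies}\quad u(s)\le a(s)+C'\int_0^s\frac{a(r)\,dr}{\sqrt{s-r}} .$$

**Remark 3.2.** Call a cutoff *regular* if it is smooth on $[0,1]$ and positive on $(0,1)$. Every cutoff $\chi$ is a uniform limit of regular ones. One can take $(1-1/j)B_j\chi+x(1-x)/j$, where $B_j\chi$ is the Bernstein polynomial.

Along this approximation the solutions converge in $L^2$, uniformly in time and in the starting point, by the usual Gronwall estimate with the Lipschitz constant of $\chi$. The functions $M$ also converge pointwise. This is clear on intervals where $\chi>0$. On the other intervals $M_\chi=\infty$, and Fatou's lemma applies.

### 3.1 A three-point estimate

Assume for now that $\chi$ is regular and that $\varphi$ is $1$-Lipschitz. Assume also that $\rho_i,\zeta_i,\beta,\varphi$ are smooth, with bounded derivatives of all positive orders. By differentiability of the stochastic flow, $f(t,z)=\mathbb E[\varphi(Z_T)\mid Z_t=z]$ has bounded spatial derivatives of all positive orders, and $(\partial_t+\mathcal L^\chi)f=0$. Set $K(t)=\sup|\nabla_uf(t,\cdot)|$.

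**Method.** Differentiating the equation in $u$ produces the terms $\chi^2\partial_i^2f$. Differentiating it twice in $x_i$ would bring in derivatives of $\chi$. We therefore estimate second differences, using three copies of the gate.

Fix $i$, a time $t$, three points $0<a_1<a_2<a_3<1$, and values of the coordinates other than $x_i$. Viewing $f$ as a function of $x_i$, put
$$Df=(a_3-a_2)f(a_1)-(a_3-a_1)f(a_2)+(a_2-a_1)f(a_3),\qquad \Pi(a)=(a_2-a_1)(a_3-a_2).$$
For a function $\Theta(\xi,\eta)$, and for given rates, put
$$I\Theta(a)=\int_{a_1}^{a_2}\!\!\int_{a_2}^{a_3}\Theta(\xi,\eta)\,d\eta\,d\xi,\qquad \mathcal A\Theta=\sum_{x=\xi,\eta}\Big(\tfrac12\partial_x\big(g\chi^2(x)\,\partial_x\Theta\big)+b(x)\,\partial_x\Theta\Big).$$
A *barrier* is a smooth function $\Theta_\tau(\xi,\eta)\in[0,1]$ of $\tau>0$ and $0<\xi\le\eta<1$ with the following properties:

- it vanishes on $\xi=\eta$;
- for $\xi<\eta$, it increases to $1$ as $\tau\downarrow0$;
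- $\mathcal A\Theta-\partial_\tau\Theta\le C\tau^{-1/2}$ for $\tau\le T+1$ and all rates in $[\nu,\Lambda]$.

**Lemma 3.3.** *Let $\Theta$ be a barrier. Set $\psi(\tau)=I\Theta_\tau(a)$ and $\psi^*(\tau)=\psi(\tau)+\int_0^\tau(\tau-r)^{-1/2}\psi(r)\,dr$. Then*
$$|Df(t)|\le C\psi^*(T-t)+C\int_t^TK(s)\,\psi^*(s-t)\,ds.\tag{3.2}$$

*Proof.* From time $t$ on, replace $X^i$ by three gates $Y^1,Y^2,Y^3$, started at $a_1,a_2,a_3$. They have the same rates $\rho_i(s,U_s),\zeta_i(s,U_s)$ and independent Brownian motions. Only $Y^2$ enters the equation of $U$.

These gates never reach $0$ or $1$. Indeed $\chi$ is Lipschitz, so the generator applied to $-\log(x(1-x))$ is bounded above. Let $\varsigma$ be their first collision time, and set
$$\mathcal E_s=\exp\int_t^s(\rho_i+\zeta_i)(r,U_r)\,dr,\qquad \pi(s)=\mathbb E\big[\mathcal E_s^2\,\Pi(Y_s)\mathbf 1_{s<\varsigma}\big].$$

**Step 1. Bounding $Df$ by $\pi$.** The coefficient of $f(Y^j)$ in $Df$ is a difference of the two other copies. Since $b$ is affine, this coefficient times $\mathcal E$ is a martingale. It has zero covariation with $f(Y^j)$.

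The drift of $f(Y^j)$ is $(\beta|_{x_i=Y^2}-\beta|_{x_i=Y^j})\cdot\nabla_uf$, whose modulus is at most $L|Y^2-Y^j|K$. Thus the drift of $\mathcal E\,Df$ has modulus at most $2LK\mathcal E\,\Pi(Y)$. Moreover $Df$ vanishes at a collision, and $|D\varphi|\le2\Pi$. Stopping at $\varsigma\wedge T$ and using $\mathcal E\ge1$ gives
$$|Df(t)|\le2\pi(T)+2L\int_t^TK(s)\pi(s)\,ds.$$

**Step 2. Bounding $\pi$.** Let $L_j=\frac12g\chi^2(a_j)\partial_{a_j}^2+b(a_j)\partial_{a_j}$. Since $\Theta(a_2,a_2)=0$, direct differentiation gives
$$\begin{aligned}\sum_{j=1}^3L_jI\Theta&=\int_{a_2}^{a_3}\Big[\tfrac12g\chi^2\partial_\xi\Theta+b\Theta\Big]_{\xi=a_1}^{\xi=a_2}d\eta+\int_{a_1}^{a_2}\Big[\tfrac12g\chi^2\partial_\eta\Theta+b\Theta\Big]_{\eta=a_2}^{\eta=a_3}d\xi\\&=I\mathcal A\Theta-2(\rho+\zeta)\,I\Theta .\end{aligned}$$
For $\tau_0\in(0,1)$, apply Itô's formula to the bounded process $\mathcal E_r^2\,I\Theta_{s+\tau_0-r}(Y_r)$ on $[t,s\wedge\varsigma]$. Its drift is at most $C(s-r)^{-1/2}\mathcal E_r^2\Pi(Y_r)$. After localization we obtain
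$$\mathbb E\big[\mathcal E_s^2\,I\Theta_{\tau_0}(Y_s)\mathbf 1_{s<\varsigma}\big]\le\psi(s-t)+C\int_t^s(s-r)^{-1/2}\pi(r)\,dr.\tag{3.3}$$
As $\tau_0\downarrow0$, the left side tends to $\pi(s)$. The singular Gronwall lemma yields $\pi(s)\le C\psi^*(s-t)$. ∎

**Proposition 3.4.** *In the above smooth setting,*
$$|\nabla f(t,z)|\le C,\qquad\chi(x_i)^2|\partial_i^2f(t,z)|\le C(T-t)^{-1/2}.\tag{3.4}$$

*Proof.* **Step 1. A barrier.** For a function $G(\xi,\eta)$, let $\Gamma(G)=\sum_{x=\xi,\eta}g\chi^2(x)(\partial_xG)^2$. Then
$$\mathcal A\,\Phi(G)=\Phi'(G)\,\mathcal AG+\tfrac12\Phi''(G)\,\Gamma(G).$$
Take $G=1-e^{-\lambda M_\chi}$ with $\lambda=2+\Lambda^3/\nu$. Since $|b|\le g$ and $\chi^2|g'|\le\Lambda^3$,
$$\mathcal AG=\lambda e^{-\lambda M_\chi}\sum_{x=\xi,\eta}\chi(x)^{-2}\Big(\pm\big(b+\tfrac12\chi^2g'\big)-\tfrac\lambda2g\Big)(x)\le0,$$
with the sign $+$ for $\eta$ and $-$ for $\xi$. On $\{G\le1/2\}$ we also have $\Gamma(G)\ge c:=\nu\lambda^2/(2\Lambda^2)$.

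Let $\Phi_\tau(r)=\operatorname{erf}(r/\sqrt{2c\tau})$. This function is increasing and concave in $r\ge0$, and $\partial_\tau\Phi=\frac c2\Phi''$. For $\Theta_\tau=\Phi_\tau(G)$ we get
$$\mathcal A\Theta-\partial_\tau\Theta\le\tfrac12(\Gamma(G)-c)\,\Phi_\tau''(G).$$
The right side is nonpositive if $G\le1/2$. If $G\in[1/2,1]$, it is at most $\frac c2|\Phi''_\tau(G)|\le C$. Hence $\Theta$ is a barrier, and
$$\psi^*(\tau)\le C\tau^{-1/2}\,\Pi(a)\,M_\chi(a_1,a_3).$$

Divide (3.2) by $\Pi(a)M_\chi(a_1,a_3)$ and let $a_1,a_3\to a_2$. With $Q(t)=\max_i\sup\chi^2|\partial_i^2f(t,\cdot)|$, we find
$$Q(t)\le C(T-t)^{-1/2}+C\int_t^T(s-t)^{-1/2}K(s)\,ds.\tag{3.5}$$

**Step 2. First derivatives.** Let $K_1(t)=\max_i\sup|\partial_if(t,\cdot)|$. The function $\partial_if$ solves
$$\Big(\partial_t+\mathcal L^\chi+\tfrac12\partial_i(g_i\chi^2)\,\partial_i-(\rho_i+\zeta_i)\Big)\partial_if=-\partial_i\beta\cdot\nabla_uf .$$
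The additional drift vanishes at $x_i=0,1$, so the associated diffusion stays in $E$. The Feynman–Kac formula gives $K_1(t)\le1+L\int_t^TK$.

Similarly, $|(\partial_t+\mathcal L^\chi+(\nabla_u\beta)^{\mathsf T})\nabla_uf|\le C(Q+K_1)$. By the one-sided Lipschitz condition, the linear flow generated by $\nabla_u\beta(s,Z_s)$ has norm at most $e^{LT}$. Therefore
$$K(t)\le C+C\int_t^T(Q+K_1).$$
Integrating (3.5) gives $\int_t^TQ\le C+C\int_t^TK$. Gronwall's lemma now bounds $K$, and (3.4) follows. ∎

We now drop the smoothness of $\rho_i,\zeta_i,\beta,\varphi$. Mollification preserves the constants in Hypothesis 3.1. Thus, for regular $\chi$ and any $\delta>0$, the solution $f$ for suitably mollified data satisfies (3.2), (3.4) and
$$|f(T,\cdot)-\varphi|\le\delta,\qquad|(\partial_t+\mathcal L^\chi)f|\le\delta\,(T-t)^{-1/2}.$$
We call it a *$\delta$-solution*.

**Proposition 3.5.** *Let $\chi$ be any cutoff, and let $Z$ solve (3.1) from $z$. Let $\tilde Z$ solve the same equation from $\tilde z$, except that the rates and $\beta$ are replaced by bounded progressively measurable processes, the rates staying in $[\nu,\Lambda]$. Let $e_s$ be the sum of the distances between these processes and the original coefficients evaluated at $(s,\tilde Z_s)$. Then, for $t_1<\dots<t_l\le T$,*
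$$\mathbb W_1\big(\mathrm{Law}(Z_{t_1},\dots,Z_{t_l}),\mathrm{Law}(\tilde Z_{t_1},\dots,\tilde Z_{t_l})\big)\le C_l\Big(|z-\tilde z|+\sum_{j=1}^l\int_0^{t_j}\frac{\mathbb Ee_s\,ds}{\sqrt{t_j-s}}\Big).$$

*Proof.* We may assume $\chi$ regular, by the approximation of Remark 3.2 with the coefficient processes of $\tilde Z$ kept fixed. Let $P_{s,t}$ be the transition operator of (3.1). Apply Itô's formula to a $\delta$-solution with horizon $t$, along $Z$ and along $\tilde Z$, and let $\delta\to0$. By (3.4), $P_{s,t}\varphi$ is $C$-Lipschitz and
$$\big|\mathbb E[\varphi(\tilde Z_t)\mid\mathcal F_s]-P_{s,t}\varphi(\tilde Z_s)\big|\le C\,\mathbb E\Big[\int_s^t(t-r)^{-1/2}e_r\,dr\ \Big|\ \mathcal F_s\Big].$$
By separability, this holds almost surely for all $1$-Lipschitz $\varphi$ at once. Apply it to the last variable of a Lipschitz function of $l$ variables, and conclude by induction on $l$. ∎

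### 3.2 Arbitrary sequences of cutoffs

A *clamped gate* is a solution of $dX=b(X)dt+\sqrt{g(X)}\chi(X)dW$ on $[0,\infty)$, with constant positive rates.

**Proposition 3.6.** *If $(\chi_n)$ is $\mathsf d$-Cauchy, the solutions of (3.1) converge in law in $C([0,T];E)$, from every starting point. Conversely, if the clamped gates converge in law for all rates in $(0,1]$ and all starting points, then $(\chi_n)$ is $\mathsf d$-Cauchy.*

*Proof.* By Remark 3.2 we may assume the $\chi_n$ regular. Write $M_n=M_{\chi_n}$. The laws are tight because the coefficients are uniformly bounded.

**Step 1. Clamped gates converge.** Let $P^n_t$ be the semigroup and let $\varphi$ be $1$-Lipschitz. Solutions driven by the same noise remain ordered, and their mean difference decays at rate $\rho+\zeta$. Hence $P_t^n\varphi$ is $1$-Lipschitz in $x$. It is also equicontinuous in $t$. By the Markov property, it suffices to prove that the resolvents
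$$f_n=\int_0^\infty e^{-\lambda t}P^n_t\varphi\,dt$$
converge for every $\lambda>0$. They satisfy $|f_n'|\le1/\lambda$ and, on $(0,1)$,
$$\chi_n^2f_n''+\kappa f_n'=2(\lambda f_n-\varphi)/g,\qquad\kappa=2b/g .$$

Suppose that $f,\tilde f$ are two uniform limit points, and that $f-\tilde f$ has a positive maximum at $x_0$. We can choose a nonzero $\kappa_0$ close to $\kappa(x_0)$, constants $c>\tilde c$, and an interval $\mathcal N$ around $x_0$, relatively open in $[0,1]$, such that on $\mathcal N\cap(0,1)$, for large $n$,
$$\chi_n^2f_n''+\kappa_0f_n'\ge c\ \text{ along the first subsequence},\qquad \chi_n^2f_n''+\kappa_0f_n'\le\tilde c\ \text{ along the second}.$$
After the reflection $x\mapsto1-x$ if necessary, $\kappa_0>0$. Then $x_0<1$, because $\kappa(1)=-2$.

Put $q_n=e^{-\kappa_0M_n(\xi,\eta)}$. For $\xi<\eta$ in $\mathcal N\cap(0,1)$, integration gives
$$f_n'(\eta)-q_nf_n'(\xi)\ge\frac c{\kappa_0}(1-q_n)\tag{3.6}$$
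along the first subsequence. Along the second, the reverse inequality holds with $\tilde c$.

By assumption $q_n$ converges in $L^1$ to some $q$, and $q\le e^{-\kappa_0(\eta-\xi)/\Lambda^2}<1$. The derivatives converge weakly-$*$ along each subsequence. Therefore $v=(f-\tilde f)'$ satisfies
$$v(\eta)>q(\xi,\eta)\,v(\xi)\quad\text{for almost all }\xi<\eta\text{ in }\mathcal N .$$
If $x_0>0$, this is impossible. Indeed $v\ge0$ on a set of positive measure just to the left of $x_0$, and $v\le0$ on such a set just to the right.

If $x_0=0$, first let $\xi\to0$ in (3.6) and in its counterpart. Since $M_n(0,\eta)=\infty$, we obtain $v\ge(c-\tilde c)/\kappa_0>0$ near $0$. This is again impossible. Exchanging $f$ and $\tilde f$ shows that they are equal.

**Step 2. The coupled system converges.** Let $Z^{n,h}$ solve (3.1) with cutoff $\chi_n$ and with the rates frozen, on each interval $[jh,(j+1)h)$, at their values at time $jh$. By Proposition 3.5, its finite-dimensional laws approach those of the true solution as $h\to0$, *uniformly in $n$*.

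Fix $h$. During one step, the gates are independent clamped gates, and $U$ depends continuously on its initial value and on their paths. By Step 1 and Proposition 3.5, whenever $z_n\to z$, the law of one step started from $z_n$ converges to a limit depending only on $z$. Induction on the steps shows that $Z^{n,h}$ converges in law as $n\to\infty$. The first assertion follows.

**Step 3. The converse.** Fix $\eta_0<1$, and rates such that $b>0$ on $[0,\eta_0]$. The exit times from intervals $(\xi,\eta)\subset(0,\eta_0)$ then have bounded means. Under each limit law, the first passage times are almost surely continuous functionals at all but countably many levels. Choose a countable dense set of levels in $(0,\eta_0)$ avoiding these exceptions for all rational starting points.

For $\xi<\eta$ in this set, let $p_n(x)$ be the probability of exiting $(\xi,\eta)$ at $\eta$. It converges at rational $x$. It is concave, since
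$$p_n'(x)=p_n'(\xi)\exp\Big(-\int_\xi^x\kappa\chi_n^{-2}\Big)\ge e^{-2M_n(\xi,\eta)} .$$
Hence $p_n'$ converges outside a countable set. If $\liminf M_n(\xi,\eta)<\infty$, its limit is positive. In that case the measures $\chi_n^{-2}dx$ converge vaguely on $(\xi,\eta)$.

The set of pairs where $\liminf M_n<\infty$ is stable under shrinking the interval, so almost all of its points are interior. It follows that $M_n$ converges almost everywhere on this set, within $\{\eta<\eta_0\}$. Off this set, $M_n\to\infty$. Let $\eta_0\to1$ and use dominated convergence. ∎

### 3.3 The sticky equation

From now on $0<\varepsilon\le1/10$, and $\chi_\varepsilon$ denotes any cutoff equal to $1$ on $[\varepsilon,1-\varepsilon]$.

**Lemma 3.7.** *For every $1$-Lipschitz $\varphi$ there is a continuous function $f^\varepsilon$ with the following property. Every weak solution of (3.1), with any cutoff $\chi_\varepsilon$ or with $\chi=\mathbf 1_{(0,1)}$, satisfies*
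$$\big|\mathbb E[\varphi(Z_T)\mid\mathcal F_t]-f^\varepsilon(t,Z_t)\big|\le C\varepsilon\log(1/\varepsilon).$$

*Proof.* We construct an approximate solution of the backward equation whose second derivatives $\partial_i^2$ are small in the boundary layer. The values of $\chi$ in that layer then have little effect.

**Step 1. A second barrier.** Let
$$\omega(x)=x(1-x),\qquad\chi_*^2=\frac{\omega}{\omega+\varepsilon^2},\qquad G(\xi,\eta)=\int_\xi^\eta(\omega+\varepsilon^2).$$
Define $\mathcal A$ and $\Gamma$ using $\chi_*$. Then $\mathcal AG$ is the increment between $\xi$ and $\eta$ of the polynomial $\frac12(g\omega)'+b(\omega+\varepsilon^2)$. Since $G\ge(\eta-\xi)^2/6$, we have $|\mathcal AG|\le C\sqrt G$.

Suppose that $\eta-\xi\le1/2$, and put $\bar\omega=\max(\omega(\xi),\omega(\eta))$. Either $\eta\le3/4$ or $\xi\ge1/4$, so $\eta-\xi\le4\bar\omega$. Consequently $\omega\le5\bar\omega$ on $[\xi,\eta]$, and
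$$\Gamma(G)\ge\nu\bar\omega(\bar\omega+\varepsilon^2)\ge\nu G/20 .$$
Take $c=\nu/40$ and $\Theta_\tau=1-e^{-G/(c\tau)}$. Then
$$\mathcal A\Theta-\partial_\tau\Theta=e^{-G/(c\tau)}\Big(\frac{\mathcal AG}{c\tau}+\frac G{c\tau^2}-\frac{\Gamma(G)}{2c^2\tau^2}\Big).$$
The first term contributes at most $C\tau^{-1/2}$. The other two have nonpositive sum if $\eta-\xi\le1/2$. Otherwise $G\ge1/24$, and they contribute at most $C$. Thus $\Theta$ satisfies the barrier conditions for $\chi_*$.

**Step 2. Second differences near the boundary.** The function $\chi_*$ is not Lipschitz. We take a regular cutoff $\hat\chi$ uniformly close to it, and repeat the proof of Lemma 3.3 for $\hat\chi$, with this $\Theta$.

First choose $\tau_0$ such that $\Pi-I\Theta_{\tau_0}\le\varepsilon^4$ for all triples. For $\tau\in[\tau_0,T+1]$, the function $I\Theta_\tau$ has bounded second derivatives. Replacing $\chi_*$ by $\hat\chi$ therefore adds at most $C(\tau_0,\varepsilon)\|\hat\chi^2-\chi_*^2\|_\infty$ to the right side of (3.3). Choose $\hat\chi$ so that this error is at most $\varepsilon^4$, and so that $|\hat\chi^2-1|\le3\varepsilon$ on $[\varepsilon,1-\varepsilon]$. Then (3.2) holds with $\psi+\varepsilon^4$ in place of $\psi$.

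Let $f$ be an $\varepsilon$-solution for $\hat\chi$. If the three points lie within $5\varepsilon$ of the same endpoint, then $\Pi\le C\varepsilon^2$ and $G\le C\varepsilon^2$. Hence $\psi(\tau)+\varepsilon^4\le C\varepsilon^2\min(1,\varepsilon^2/\tau)$. Since $K\le C$, there is a function $\ell$ such that, for all these triples,
$$|Df(t)|\le\varepsilon^2\ell(t),\qquad\int_0^T\ell(t)\,dt\le C\varepsilon^2\log(1/\varepsilon).\tag{3.7}$$

**Step 3. Mollification.** Let $\varrho$ be a smooth probability density supported in $[1,3]$, and set
$$f^\varepsilon(t,x,u)=\int f\big(t,(1-4\varepsilon)x+\varepsilon r,u\big)\prod_i\varrho(r_i)\,dr .$$
The points $(1-4\varepsilon)x+\varepsilon r$ belong to $[\varepsilon,1-\varepsilon]^k$ and are within $C\varepsilon$ of $x$. Let $\mathcal L^1$ be the generator with $\chi\equiv1$. By (3.4) and the Lipschitz continuity of the coefficients in $x$,
$$|f^\varepsilon(T,\cdot)-\varphi|\le C\varepsilon,\qquad|(\partial_t+\mathcal L^1)f^\varepsilon|\le C\varepsilon(T-t)^{-1/2}.$$

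Suppose $x_i\le\varepsilon$. Then only values of the $i$-th argument in $[\varepsilon,4\varepsilon]$ occur. Write $\partial_i^2f^\varepsilon$ as an integral against $(1-4\varepsilon)^2\varepsilon^{-2}\varrho''(r_i)$. As $\varrho''$ annihilates affine functions, we may subtract from $f$ its affine interpolant at $\varepsilon/2$ and $5\varepsilon$. By (3.7), the remainder is at most $C\varepsilon\ell(t)$. Hence
$$|\partial_i^2f^\varepsilon|\le C\ell(t)/\varepsilon .$$
The same bound holds for $x_i\ge1-\varepsilon$.

For every $\chi$ in the statement we conclude that
$$|(\partial_t+\mathcal L^\chi)f^\varepsilon|\le C\varepsilon(T-t)^{-1/2}+C\ell(t)/\varepsilon .$$
Itô's formula finishes the proof. ∎

**Proposition 3.8.** *Equation (3.1) with $\chi=\mathbf 1_{(0,1)}$ has a weak solution $Z$, which is unique in law. The solutions $Z^\varepsilon$ with cutoffs $\chi_\varepsilon$ converge to it in law, and*
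$$\sup_{t\le T}\mathbb W_1\big(\mathrm{Law}(Z^\varepsilon_t),\mathrm{Law}(Z_t)\big)\le C\varepsilon\log(1/\varepsilon).$$

*Proof.* Let $(Z,W)$ be a limit point in law of $(Z^\varepsilon,W)$. In the filtration it generates, $W$ is a Brownian motion and $\mathcal M^i=X^i-X^i_0-\int b_i\,ds$ is a continuous martingale.

Let $\phi$ be continuous with compact support in $(0,1)$. The identity
$$\int\phi(X^i)\,d\mathcal M^i=\int\phi(X^i)\sqrt{g_i}\,dW^i$$
holds for the approximating processes when $\varepsilon$ is small. It passes to the limit, because stochastic integrals converge under joint convergence in law when the integrators are martingales with uniformly bounded brackets [15]. Let $\phi\uparrow\mathbf 1_{(0,1)}$. The occupation times formula [16, Chapter VI] gives $\int\mathbf 1_{\{0,1\}}(X^i)\,d\langle\mathcal M^i\rangle=0$. Thus $(Z,W)$ solves the sticky equation.

By Lemma 3.7, every sticky solution satisfies
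$$\mathbb E[\varphi(Z_T)\mid\mathcal F_t]=\limsup_nf^{1/n}(t,Z_t).$$
The function on the right does not depend on the solution. This holds for every horizon, so it determines the finite-dimensional laws by induction. Convergence in law follows. The rate is Lemma 3.7 at $t=0$, applied to $Z$ and to $Z^\varepsilon$. ∎

**Proposition 3.9.** *In the sticky equation, each gate spends a positive expected time at $0$, and at $1$, during every nontrivial time interval. The equation has no strong solution.*

*Proof.* Let $X$ be one of the gates.

**Step 1. Time at the boundary.** Suppose that $X$ almost surely spends no time at $0$ during $[s,t]$. Its drift at $1$ is negative, so it cannot equal $1$ throughout an interval. After increasing $s$, we may therefore assume $\mathbb P(X_s<1)>0$.

On this event, and until it hits $1$, $X$ coincides with $X_s+\int_s^\cdot b\,dr+\int_s^\cdot\sqrt g\,dW$. Here $|b|\le\Lambda$ and $\nu\le g\le\Lambda$. By the Girsanov and Dubins–Schwarz theorems, this process has positive probability of becoming negative before time $t$ and before reaching $1$. This is a contradiction. The endpoint $1$ is symmetric.

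**Step 2. A consequence of strong existence.** Suppose that $Z$ is a strong solution. Cherny's theorem [7] states that uniqueness in law for an SDE implies uniqueness of the joint law of the solution and its Brownian motion. It applies here because all solutions of the equation extended to $\mathbb R^{k+d}$ stay in $E$.

Hence $(Z^\varepsilon,W)$ converges in law to $(Z,W)$. As $Z$ is a function of $W$, the solutions $Z^\varepsilon$ driven by the same $W$ converge to $Z$ uniformly in probability.

Apply this to cutoffs which equal $c_0=\frac12\sqrt{\nu/\Lambda}$ on $[\varepsilon,2\varepsilon]$, are at least $c_0$ on $[2\varepsilon,3\varepsilon]$, and equal $1$ on $[3\varepsilon,1-3\varepsilon]$. Let $\tilde X$ be the approximating gate, $\tilde b$ its drift, and $\Delta=\tilde X-X$. By Tanaka's formula, the local times of $X$ and $\tilde X$ have expectation at most $C$ at every level. The same formula gives
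$$\sup_a\mathbb EL^a_T(\Delta)\le\mathbb E|\Delta_T|+\mathbb E\int_0^T|\tilde b-b|\,ds\longrightarrow0 .$$

**Step 3. The contradiction.** Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Fix $A\ge1$, and put
$$\phi(x)=\int_0^x\vartheta(r/\varepsilon)\,dr,\qquad\psi(x)=\vartheta\big(x/(A\varepsilon)\big).$$
Take expectations in Itô's formula for $\phi(\tilde X)\psi(X)$, which is bounded by $2\varepsilon$. The occupation times formula gives the following bounds.

- The terms containing $\phi\psi'$ and $\phi\psi''$ are $O(1/A)$.
- The covariation term is $O(\varepsilon^{1/2}(A\varepsilon)^{-1/2})=O(A^{-1/2})$, by the Kunita–Watanabe inequality.
- The term containing $\phi''\psi$ is supported where $\tilde X\in[\varepsilon,2\varepsilon]$ and $|\Delta|\le2A\varepsilon$. There the noise coefficient of $\tilde X$ is at most $\sqrt\nu/2$, while that of $X$ is either $0$ or at least $\sqrt\nu$. So $d\langle\tilde X\rangle\le d\langle\Delta\rangle$ there, and this term has modulus at most $CA\sup_a\mathbb EL^a_T(\Delta)\to0$.

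The remaining term is $\mathbb E\int\phi'(\tilde X)\psi(X)\tilde b\,ds$. For small $\varepsilon$, it is at least $\frac\nu2\mathbb E\int\mathbf 1_{\{X=0,\ \tilde X\le\varepsilon\}}ds$. Moreover, for any $r\in(0,1/2)$,
$$\mathbb E\int\mathbf 1_{\{X=0,\ \tilde X>\varepsilon\}}ds\le\mathbb E\int\mathbf 1_{\{\varepsilon<\tilde X<r\}}ds+\mathbb E\int\mathbf 1_{\{|\Delta|\ge r\}}ds\le Cr+o(1).$$
Letting $\varepsilon\to0$ and then $r\to0$ gives
$$\mathbb E\int_0^T\mathbf 1_{\{X_s=0\}}ds\le CA^{-1/2}.$$
As $A$ is arbitrary, this contradicts Step 1. ∎

## 4 The networks propagate chaos uniformly in the cutoff and become sticky without it

Hypothesis 2.1 is in force. Constants may now depend on all the data in that hypothesis, but not on the cutoff or on the population sizes.

### Reduction to rectangular cylinders

The *environment* of neuron $i$ is $\mathfrak e^i=(R^i_0,W^{i,V},(J^{i\gamma})_\gamma)$. For any input with components in $[0,1]$,
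$$\sup_{t\le T}|R^i_t|\le\Xi^i:=C\Big(1+|R^i_0|+|\sigma_\alpha|\sup_{t\le T}|W^{i,V}_t|\Big).\tag{4.1}$$
To see this, let $V_*=\max|\overline V^{\alpha\gamma}|$. When $|V|>V_*$, the synaptic term pushes $V$ towards $0$, and $\operatorname{sgn}(V)F_\alpha\le C(1+|R|)$. Integrate from the last time at which $|V|\le V_*$, or from $0$ if there is none, and apply Gronwall's lemma. The variable
$$H^i=(\Xi^i+V_*)\sum_\gamma\sup_{t\le T}J^{i\gamma}_t$$
is square integrable.

Adding the environments to the initial $\sigma$-field leaves the $W^{i,x}$ Brownian, for weak solutions as well as strong ones. Condition on the environments. Take $V^i-\sigma_\alpha W^{i,V}$ and $w^i$ as the coordinates of $U$, and truncate $V^i,w^i$ at $\pm\Xi^i$ in the coefficients. The bound (4.1) also holds for the truncated system, so the solutions do not change. We obtain an equation of type (3.1), satisfying Hypothesis 3.1, in two cases.

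(a) For the $N$-neuron model, $L$ depends on the environments.

(b) For one neuron, or one neuron per population, with a prescribed continuous input $\bar y$, the constant $L$ depends neither on the environment nor on $\bar y$. Indeed the synaptic term is nonincreasing in $V$ and does not involve the gates.

Let $\mu^\alpha_t[\chi,\bar y]$ be the unconditional law of $R_t$ in case (b). Apply Proposition 3.5 with $e_s\le H|\bar y_s-\bar y'_s|$, and integrate over the environment. This gives
$$\mathbb W_1\big(\mu^\alpha_t[\chi,\bar y],\mu^\alpha_t[\chi,\bar y']\big)\le C\int_0^t(t-s)^{-1/2}|\bar y_s-\bar y'_s|\,ds.\tag{4.2}$$
By Picard iteration, the equation $\bar y^\gamma_t=\mathbb Ey_t^\gamma$ has a unique solution $\bar y^\chi$. It defines the mean-field model.

### Propagation of chaos

**Theorem 4.1.** *Under Hypothesis 2.1, there is a constant $C$ such that, for every cutoff $\chi$, all population sizes, all $\alpha$, all $t\le T$ and every $1$-Lipschitz $\varphi$,*
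$$\mathbb E\Big|\frac1{N_\alpha}\sum_{p(i)=\alpha}\varphi(R^i_t)-\int\varphi\,d\mu_t^{\alpha,\chi}\Big|^2\le\frac C{N_*}.$$

*Proof.* First take a regular $\chi$ and any prescribed input $\bar y$. Fix the environments. Let $f^i$ be a $\delta$-solution with horizon $t$ for neuron $i$ with this input. Let $\bar\varphi(\mathfrak e^i)$ be the conditional expectation of $\varphi(R_t)$ for that isolated neuron. The initial value of $f^i$ is $\bar\varphi(\mathfrak e^i)+O(\delta)$.

Apply Itô's formula to $f^i$ along neuron $i$ of the network. By (3.4), the martingale terms have brackets at most $C$. They are orthogonal for different $i$. Up to an integrated error $O(\delta)$, the drift has modulus at most $CH^i|\bar y^N_s-\bar y_s|$.

Let $\|\cdot\|_{\mathfrak e}$ be the conditional $L^2$ norm, and $\bar H=N_\alpha^{-1}\sum_{p(i)=\alpha}H^i$. Letting $\delta\to0$, we get
$$\Big\|\frac1{N_\alpha}\sum_{p(i)=\alpha}\big(\varphi(R^i_t)-\bar\varphi(\mathfrak e^i)\big)\Big\|_{\mathfrak e}\le\frac C{\sqrt{N_\alpha}}+C\bar H\int_0^t\|\bar y^N_s-\bar y_s\|_{\mathfrak e}\,ds .$$
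Within a population, the pairs $(\bar\varphi(\mathfrak e^i),H^i)$ are i.i.d. with bounded variances. Write $\bar H\le\mathbb E\bar H+|\bar H-\mathbb E\bar H|$ and use the boundedness of the inputs. This yields
$$\Big\|\frac1{N_\alpha}\sum_{p(i)=\alpha}\varphi(R^i_t)-\int\varphi\,d\mu^\alpha_t[\chi,\bar y]\Big\|_{L^2}\le\frac C{\sqrt{N_\alpha}}+C\int_0^t\|\bar y^N_s-\bar y_s\|_{L^2}\,ds .$$
By Remark 3.2 and (4.1), this inequality extends to every cutoff.

Now take $\bar y=\bar y^\chi$, and let $\varphi$ be the coordinate $y$. Summing over $\alpha$ and applying Gronwall's lemma gives $\|\bar y^N_t-\bar y_t\|_{L^2}\le CN_*^{-1/2}$. Insert this in the inequality for general $\varphi$. ∎

### Convergence along arbitrary cutoffs

**Theorem 4.2.** *Let $(\chi_n)$ be a sequence of cutoffs.*

(i) *If it is $\mathsf d$-Cauchy, then, under Hypothesis 2.1, every $N$-neuron model and the mean-field model converge in law on path space.*

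(ii) *If the mean-field model converges in law for every $T$, every $\nu$ and all data satisfying Hypothesis 2.1, then $(\chi_n)$ is $\mathsf d$-Cauchy.*

*Proof.* For finite $N$, apply Proposition 3.6 in case (a) and integrate over the environments. In case (b), the same argument gives a limit law $\mu[\infty,\bar y]$ for every prescribed input. These limit laws satisfy (4.2).

The inputs $\bar y^{\chi_n}$ are uniformly Lipschitz in time. Suppose a subsequence converges to $\bar y$. By Proposition 3.5, applied conditionally, the corresponding mean-field laws converge to $\mu[\infty,\bar y]$. Under this law, $\bar y$ is the mean of the synaptic gates. By (4.2), only one input has this property. This proves (i).

For (ii), take constant rates and a deterministic $y_0$. Then $y$ is a clamped gate, and the converse in Proposition 3.6 applies. ∎

### Removal of the cutoff

**Theorem 4.3.** *Assume Hypothesis 2.1, and let $\chi_\varepsilon$ be any cutoffs equal to $1$ on $[\varepsilon,1-\varepsilon]$.*

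(i) *The sticky $N$-neuron and mean-field models have weak solutions, unique in law. They are the limits in law, on path space, of the models with cutoffs $\chi_\varepsilon$. They satisfy the estimate of Theorem 4.1.*

(ii) *In the sticky models, every gate spends a positive expected time at $0$, and at $1$, during every nontrivial time interval. These models have no strong solution. For fixed Brownian motions and initial conditions, the solutions with cutoffs $\chi_\varepsilon$ do not converge uniformly in probability along any sequence $\varepsilon\to0$.*

(iii) *Let $\mu^{\alpha}_t$ be the sticky mean-field marginals. For $\varepsilon\le1/10$,*
$$\sup_{t\le T}\mathbb W_1(\mu_t^{\alpha,\chi_\varepsilon},\mu_t^\alpha)\le C\varepsilon\log(1/\varepsilon).$$
*If $\chi_\varepsilon$ vanishes on $[0,\varepsilon/2]$, the left side is at least $c\varepsilon$ for some $c>0$ and all small $\varepsilon$.*

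*Proof.* (i) Take a limit point in law of the solutions with cutoffs $\chi_\varepsilon$, jointly with the conductances and the Brownian motions. The equations for $V$, $w$ and the input pass to the limit directly. The gate equations pass to the limit as in Proposition 3.8. This proves existence.

Conditionally on the environments, Proposition 3.8 gives uniqueness and convergence in cases (a) and (b). In particular (4.2) holds for the sticky equation, so the mean-field input is unique too. The estimate of Theorem 4.1 passes to the limit by (4.1).

(ii) Apply Proposition 3.9 conditionally. A strong solution of a neuron model would give, for almost every environment, a strong solution of the sticky equation (3.1). A limit in probability of solutions with cutoffs $\chi_\varepsilon$ would be such a strong solution.

(iii) For a common prescribed input, Proposition 3.8 bounds the distance between the marginals by $C\varepsilon\log(1/\varepsilon)$. The constant does not depend on the environment, by (b). Let
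$$u(t)=\sum_\alpha\mathbb W_1(\mu_t^{\alpha,\chi_\varepsilon},\mu^\alpha_t).$$
The two mean-field inputs differ by at most $u(t)$. Hence (4.2) gives
$$u(t)\le C\varepsilon\log(1/\varepsilon)+C\int_0^t(t-s)^{-1/2}u(s)\,ds,$$
and the upper bound follows.

For the lower bound, use (ii) to choose $t>0$ with $\mathbb P(y^\alpha_t=0)>0$ in the sticky model. Suppose that $\chi_\varepsilon=0$ on $[0,\varepsilon/2]$ and that $\varepsilon$ is small. On this interval the approximating gate moves upwards without noise, at speed at least $\nu/2$. It is therefore at least $\varepsilon/2$ at all times after $\varepsilon/\nu$. So the distance at time $t$ is at least $\frac\varepsilon2\mathbb P(y^\alpha_t=0)$. ∎

**Remark 4.4.** By interleaving sequences in Theorem 4.2, two Cauchy sequences give the same limits for all data if and only if $\mathsf d(\chi_n,\chi_n')\to0$. In particular, the sticky models are obtained for all data exactly when
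$$\int_\xi^\eta\chi_n^{-2}\,dx\longrightarrow\eta-\xi\qquad\text{for all }0<\xi<\eta<1 .$$
Pointwise convergence of $\chi_n$ to $1$ on $(0,1)$ is not sufficient, since it allows a zero at $\frac12+\frac1n$.

**Remark 4.5.** In every limit given by Theorem 4.2, $x_t-\int_0^tb\,ds$ is a martingale, because the approximating martingales have uniformly bounded brackets. A reflection term therefore never appears. The difference is substantial. For a clamped sticky gate with $\rho=\zeta$, the speed measure, and hence the invariant law, is proportional to
$$\delta_0+\delta_1+2e^{2x(1-x)}dx .$$
About $41\%$ of its mass is on the two endpoints.

## 5 Conclusion

Under Hypothesis 2.1, the cutoff can be removed and the populations sent to infinity in either order, or simultaneously. At fixed times, empirical averages of Lipschitz observables are within
$$C\big(N_*^{-1/2}+\varepsilon\log(1/\varepsilon)\big)$$
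of their sticky mean-field values in $L^2$. The shape of the cutoff in the boundary layer is forgotten in the limit, but the choice between a cutoff and a reflection is not.

We do not know whether the logarithm is necessary. The finite network with white-noise conductances also remains open. There the gates enter the diffusion coefficient of the potentials, and Step 1 of Lemma 3.3 no longer applies.
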